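\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Randomized momentum makes nonsmoothness a lower-order cost for stochastic approximation in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether momentum can improve stochastic approximation when the objective is not smooth. Let $f$ be $G$-Lipschitz on $\R^d$, and let an oracle return unbiased subgradients of variance at most $\sigma^2$, with $G$ and $\sigma$ known. For convex $f$ with a minimizer within a known distance $R$, the classical error bound after $N$ steps is $O((G+\sigma)R/\sqrt N)$. Cutting-plane methods remove $G$ from this term but multiply $\sigma$ by $\sqrt d$. We give a momentum method with Nesterov-type coefficients, random extrapolation lengths and randomly skipped steps whose error, with probability at least $2/3$, is
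\[
O\Big(\frac{\sigma R}{\sqrt N}\Big)+\tilde O\Big(\frac{(\sqrt d\,G+d^{3/2}\sigma)R}{N}\Big).
\]
The first term is optimal and contains no Lipschitz constant, dimension or logarithm. The method makes two oracle calls per step and stores a constant number of vectors. For nonconvex $f$ with initial gap at most $\Delta$, a restarted version finds a Goldstein $(\delta,\epsilon)$-stationary point with probability at least $3/4$. Its cost is $O(\Delta\sigma^2\delta^{-1}\epsilon^{-3})$ calls plus a dimension-dependent term of order $\tilde O(\epsilon^{-2})$ as $\epsilon\to0$. Both results follow from one lemma on the energy that the steps add to the iteration.
\end{abstract}

\section{Introduction}

Stochastic approximation \cite{RM} is the standard tool for minimizing an expectation from samples, and in practice it is usually combined with momentum. For smooth convex objectives the benefit is well understood. Nesterov's acceleration \cite{Nes} confines the deterministic part of the error to a rapidly decaying term, and the leading term depends on the noise alone \cite{Lan}. Many objectives in machine learning and risk management, however, are not smooth. For them, the known guarantees for momentum methods are of the same order as those without momentum. We show that a randomized form of momentum makes the deterministic error a lower-order term for these objectives too.

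\subsection{Stochastic approximation methods}

We minimize a $G$-Lipschitz function $f:\R^d\to\R$, typically $f(x)=\E[F(x,\xi)]$, using unbiased subgradient estimates $g(x,\xi)$ of variance at most $\sigma^2$. Suppose that $f$ is convex and has a minimizer within distance $R$ of the starting point. The stochastic subgradient method then reaches accuracy $\epsilon$ after $O((G^2+\sigma^2)R^2/\epsilon^2)$ oracle calls \cite{NY}.

The two parts of this bound have different origins. The term with $\sigma^2$ is statistical and is necessary even for $d=1$ \cite{NY,ABRW}. The term with $G^2$ comes from the jumps of the subgradient. It is necessary when $d$ is large compared with $G^2R^2/\epsilon^2$, but not in fixed dimension. It is the larger term whenever $\sigma\ll G$, for example with large mini-batches or with a large deterministic penalty.

Marsden, O'Carroll, Sidford and Zhang \cite[Open Problem 1]{MOSZ} ask whether $\tilde O(\sigma^2R^2/\epsilon^2+d)$ calls suffice. Building on \cite{SZ}, they obtain this bound by a cutting-plane method when the noise is of size about $\sigma/\sqrt d$ in every direction. Under a variance bound alone they obtain $\tilde O(d\sigma^2R^2/\epsilon^2+d)$. Thus the coefficient of $R^2/\epsilon^2$ in the known bounds is either $G^2+\sigma^2$ or $d\sigma^2$.

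The situation for nonconvex $f$ is similar. The usual goal is a Goldstein $(\delta,\epsilon)$-stationary point \cite{Gol,ZLJSJ}. If the initial gap is at most $\Delta$, the dimension-free complexity is $O(\Delta(G^2+\sigma^2)\delta^{-1}\epsilon^{-3})$ \cite{CMO,ZC}. With exact gradients and function values, a cutting-plane method needs $\tilde O(\Delta dG\delta^{-1}\epsilon^{-2})$ calls \cite{DDLPY}.

\subsection{Stochastic approximation methods with momentum}

Our starting point is the work of Zhang \cite{Zha}, who studies almost sure convergence under Nesterov momentum without differentiability, through delayed supermartingale inequalities. The experiments there show a gain from momentum on least squares and none on least absolute deviations. The known bounds give the same picture. Momentum yields last-iterate guarantees \cite{NS,SGD}, but the nonsmooth term $GR/\sqrt N$ remains in \cite{Lan,NS}. Randomized smoothing \cite{DBW} reduces the number of sequential steps, while its total number of calls still scales with $G^2$.

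We study the following randomized iteration, with position $x_k$ and velocity $v_k$:
\[
\begin{aligned}
\textbf{(Step 1)}\quad & x_{k+1}=x_k+\tau_kv_k,\\
\textbf{(Step 2)}\quad & v_{k+1}=\theta_k\big(v_k-2\alpha_k\chi_k\,g(x_{k+1},\xi_k)\big).
\end{aligned}
\]
Here $\alpha_k$ is the step size, $\theta_k$ is the momentum parameter, $\tau_k$ is exponential with mean one, and $\chi_k\in\{0,1\}$ is a coin. Replacing $\tau_k$ and $2\chi_k$ by $1$ gives the heavy-ball form of the stochastic momentum method. For convex problems we use the Nesterov-type schedule $\theta_k=k/(k+5)$. The bias of the coin is computed from a second, independent oracle call, and the step is more likely to be taken when $v_k$ points uphill.

Several ingredients come from earlier work. Exponential step lengths, which make the linearization of $f$ exact in expectation, are due to Zhang and Cutkosky \cite{ZC}. Velocity jumps that preserve a Gibbs measure are used in sampling \cite{BVD} and annealing \cite{Mon}; the closest to ours are those of Monmarch\'e, Rousset and Zitt \cite{MRZ}. Lemma~\ref{lem:exp} is an identity of Jarzynski--Crooks type \cite{Jar,Cro}. The use of two independent samples is familiar from reinforcement learning \cite{Bai}, and our Lyapunov function is a variant of that in \cite{SBC}.

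The main new point is the treatment of noise. Since the coin and the step use independent samples, the mean step is exactly a positive multiple of $-\nabla f$. Since the correction acts through a probability, its bias enters the energy balance only through its square. These two facts keep the dimension out of the leading term.

\subsection{Our contributions}

\begin{itemize}
\item \textbf{An energy lemma.} With a fair coin, $N$ steps add a normalized energy of up to $N(G^2+\sigma^2)$. With our coin, and up to the time at which a speed limit is exceeded, the expected total is at most $O(N\sigma^2)+\tilde O(dG^2+d^3\sigma^2)$ (Lemma~\ref{lem:energy}). Convexity is not needed.

\item \textbf{The optimal leading term for convex problems.} For a convex $G$-Lipschitz function and any unbiased oracle of variance at most $\sigma^2$, accuracy $\epsilon\le GR$ is reached with probability at least $2/3$ after
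\[
O\big(\sigma^2R^2/\epsilon^2\big)+\tilde O\big((\sqrt d\,G+d^{3/2}\sigma)R/\epsilon\big)
\]
calls (Theorem~\ref{thm:convex}). To our knowledge, no earlier guarantee has this leading term, even with unlimited memory. The result extends to constrained composite problems (Corollary~\ref{cor:comp}).

\item \textbf{A leading term free of $G$ for nonconvex problems.} For $\epsilon\le G$ and $\delta\epsilon\le\Delta$, a $(\delta,\epsilon)$-stationary point is found with probability at least $3/4$ after
\[
O\big(\Delta\sigma^2\delta^{-1}\epsilon^{-3}\big)+\tilde O\big(\Delta(\sqrt d\,G+d^{3/2}\sigma)\delta^{-1}\epsilon^{-2}\big)
\]
calls, without function values (Theorem~\ref{thm:nonconvex}).
\end{itemize}

The method uses the horizon $N$ and the bounds $G$, $\sigma$ and $R$ (or $\Delta$). Theorem~\ref{thm:convex} gives the bound asked for in \cite{MOSZ} when $\epsilon\le\min\{\sigma^2R/(\sqrt d\,G),\,\sigma R/d^{3/2}\}$. It does not settle that problem at all accuracies, because our additive term can exceed $d$.

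Section~\ref{sec:lemma} constructs the bias of the coin and proves an exponential moment lemma. Section~\ref{sec:convex} states the algorithm and proves the energy lemma and the convex result. Sections~\ref{sec:nonconvex} and~\ref{sec:comp} treat nonconvex and composite problems. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. The notation $\tilde O$ hides logarithmic factors, and $[a]=\max\{-1,\min\{1,a\}\}$.

\section{An exponential moment lemma for skipped steps}\label{sec:lemma}

This section has a deterministic part and a probabilistic part. Proposition~\ref{prop:diff} solves a difference equation up to an exponentially small error. Proposition~\ref{prop:ineq} turns the solution into an inequality that holds on the whole line and is stable under errors in the coin. Lemma~\ref{lem:exp} then controls a sum of terms of both signs, which takes the place of the summable error in the usual supermartingale lemmas.

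\subsection{The approximate solution of a difference equation}

As motivation, consider a particle with velocity $z$ in a potential with gradient $u$. Let $z$ jump to $z-u$ at rate $\Lambda(\ip uz,\|u\|^2)$. Formally, the Gibbs measure is invariant if
\begin{equation}\label{eq:diff}
\Lambda(a-b,b)-(a-b)=e^{-a+b/2}\Lambda(a,b).
\end{equation}
For $b=0$ the solution is
\[
B(a)=\frac{a}{1-e^{-a}}=\sum_{j\ge0}\beta_ja^j=1+\frac a2+\frac{a^2}{12}-\cdots .
\]
Euler's formula for the Bernoulli numbers gives $|\beta_j|\le4(2\pi)^{-j}$. On $[-1,1]$ the function $B$ increases from $0.58\ldots$ to $1.58\ldots$, and
\begin{equation}\label{eq:B}
B(a)-a=B(-a)=e^{-a}B(a).
\end{equation}
Fix an integer $n\ge3$, let $P(y)=\sum_{j\le n}\beta_jy^j$, and let $Z$ be standard normal. Define
\[
\Lambda(a,b)=\E\,P(a+i\sqrt b\,Z).
\]
This is the real polynomial $\sum_{j\le n}\beta_jH_j$, where $H_0=1$, $H_1=a$ and $H_{j+1}=aH_j-jbH_{j-1}$. It can be evaluated in $O(n)$ operations.

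\begin{proposition}\label{prop:diff}
On the rectangle $|a|\le1$, $0\le b\le1/n$, the partial derivatives of $\Lambda$ of order at most two are bounded by $C$, and
\[
|\Lambda(a,b)-B(a)|\le Cb+5(2\pi)^{-n-1}.
\]
If in addition $|a|\le1/2$, the two sides of \eqref{eq:diff} differ by at most $C2^{-n}$.
\end{proposition}

\begin{proof}
Since $\|Z\|_{L^j}\le\sqrt j$, on the rectangle we have
\begin{equation}\label{eq:mom}
\E|a+i\sqrt b\,Z|^j\le2^j\qquad(0\le j\le n).
\end{equation}
Hence $|\partial_a^l\Lambda|\le\sum_j|\beta_j|j^l2^j\le C$ for $l\le4$. Gaussian integration by parts gives $\partial_b\Lambda=-\frac12\partial_a^2\Lambda$, which bounds the remaining derivatives. The second claim follows from $\Lambda(a,0)=P(a)$ and the bound on $\beta_j$.

Now let $|a|\le1/2$ and $y=a-b+i\sqrt b\,Z$. For every real $t$,
\[
\E\,e^{(t-1)y}=e^{-a+b/2}\,\E\,e^{t(y+b)},
\]
because both sides equal $\exp((t-1)(a-b)-(t-1)^2b/2)$. Taking derivatives at $t=0$ gives $\E[e^{-y}P(y)]=e^{-a+b/2}\Lambda(a,b)$. The difference between the two sides of \eqref{eq:diff} is therefore
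\[
\E\big[(1-e^{-y})P(y)-y\big].
\]
Here $|\operatorname{Re}y|\le1$, so $|1-e^{-y}|\le4$. If $|y|\le4$, the integrand equals $(1-e^{-y})(P(y)-B(y))$, and $|P(y)-B(y)|\le C(|y|/4)^n$. If $|y|>4$, both $|P(y)|$ and $|y|$ are at most $C(|y|/4)^n$. By \eqref{eq:mom}, the expectation is $O(2^{-n})$.
\end{proof}

Equation \eqref{eq:diff} is only used for small $|a|$. To handle larger values we add a perturbation. Let $\ell(t)=1/(1+e^{-t})$, and set
\[
\phi(a)=\tfrac14\Big(\ell\big(n(a-\tfrac12)\big)-\ell\big(n(-a-\tfrac12)\big)\Big),\qquad
\Omega_b(a)=\Lambda([a],b)-[a],\qquad \omega_b=\Omega_b+\phi .
\]
The function $\phi$ is odd and increasing. It satisfies $|\phi|\le1/4$, $|\phi''|\le n^2$, $|a\phi'(a)|\le Cn$, and
\begin{equation}\label{eq:phi}
|\phi(a)|\le e^{-n/4}\ \ (|a|\le\tfrac14),\qquad
|\phi(a)|\ge\tfrac1{10}\ \ (|a|\ge\tfrac12),\qquad
\phi'\le n\big(|\phi|+e^{-n/2}\big).
\end{equation}
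These facts follow from $\ell(t)\le e^t$, $\ell'(t)\le\min\{\ell(t),e^{-|t|}\}$ and $|\ell''|\le1$, since one of the two arguments of $\ell$ is always at most $-n/2$. For $\lambda>0$, define
\[
\mathcal E(a,b,\lambda)=a+\omega_b(a)-\lambda+\lambda\Big(\frac b2-a+\log\frac{\lambda}{\omega_b(a-b)}\Big).
\]

\begin{proposition}\label{prop:ineq}
There is an absolute constant $c_0\in(0,1/100]$ such that the following hold for all $a\in\R$ and $0\le b\le c_0/n^2$.
\begin{itemize}
\item[(i)] The numbers $\Lambda([a],b)$ and $\Omega_b(a)$ lie in $[\frac12,2]$, and $\omega_b(a)\in[\frac14,\frac94]$. The function $\omega_b$ is $Cn$-Lipschitz, $|\omega_b''|\le Cn^2$ on $(-1,1)$, and $|\omega_b(ta)-\omega_b(a)|\le Cn|\log t|$ for $t>0$.
\item[(ii)] If $|\lambda-\Lambda([a],b)|\le c_0$, then
\[
\mathcal E(a,b,\lambda)\le Ce^{-n/4}+
\begin{cases}
2(\lambda-\Lambda(a,b))^2,&|a|\le1/2,\\
-1/200,&|a|>1/2.
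\end{cases}
\]
\end{itemize}
\end{proposition}

\begin{proof}
For small $c_0$, Proposition~\ref{prop:diff} gives $|\Lambda([a],b)-B([a])|\le0.01$. Together with \eqref{eq:B}, this proves the range bounds in (i). The rest of (i) follows from the derivative bounds for $\Lambda$ and $\phi$, and from $|[ta]-[a]|\le|\log t|$.

For (ii), note that $\lambda$ is within $0.02$ of $B([a])$. Proposition~\ref{prop:diff}, and Gr\"onwall's inequality applied to \eqref{eq:phi}, give
\begin{equation}\label{eq:close}
\begin{gathered}
|\lambda-B([a])|+|\Omega_b(a)-B(-[a])|+|\Omega_b(a-b)-B(-[a])|\le C(c_0+2^{-n}),\\
|\phi(a-b)-\phi(a)|\le2c_0\big(|\phi(a)|+e^{-n/2}\big).
\end{gathered}
\end{equation}
Put
\[
I(a)=\phi(a)-B([a])\log\Big(1+\frac{\phi(a)}{B(-[a])}\Big)
=-\int_0^{\phi(a)}\frac{[a]-t}{B(-[a])+t}\,dt .
\]
If $|a|\ge1/4$, then $\phi(a)$ has the sign of $a$ and $|\phi(a)|\le\frac14\le|[a]|$. The denominator lies between $B(-[a])$ and $B([a])$, so it is positive and at most $2$. Hence
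\begin{equation}\label{eq:I}
I(a)\le-|\phi(a)|/16\qquad(|a|\ge1/4).
\end{equation}

Suppose first that $|a|\le1/2$, and write $\Lambda=\Lambda(a,b)$. Then $a+\omega_b(a)=\Lambda+\phi(a)$. By Proposition~\ref{prop:diff}, $e^{a-b/2}\Omega_b(a-b)=\Lambda+O(2^{-n})$. Therefore
\[
\mathcal E=\Big\{\Lambda-\lambda+\lambda\log\frac\lambda\Lambda\Big\}
+\Big\{\phi(a)-\lambda\log\Big(1+\frac{\phi(a-b)}{\Omega_b(a-b)}\Big)\Big\}+O(2^{-n}).
\]
The first brace is at most $(\lambda-\Lambda)^2/\Lambda\le2(\lambda-\Lambda)^2$. On the relevant range, the function $\lambda\log(1+\phi/\Omega)$ has derivative $O(1)$ in $\phi$ and derivatives $O(|\phi|)$ in $\lambda$ and $\Omega$. By \eqref{eq:close}, the second brace is thus
\[
I(a)+O\big(c_0|\phi(a)|+e^{-n/2}\big).
\]
For $|a|\le1/4$ this is $O(e^{-n/4})$ by \eqref{eq:phi}. For $|a|\ge1/4$ it is at most $Ce^{-n/2}$ by \eqref{eq:I}, provided that $c_0$ is small.

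Now suppose that $|a|>1/2$, and write
\[
\mathcal E=(a-[a])(1-\lambda)+\Big\{[a](1-\lambda)+\omega_b(a)-\lambda+\frac{\lambda b}2+\lambda\log\frac\lambda{\omega_b(a-b)}\Big\}.
\]
The first term is nonpositive, because $\lambda>1$ when $a>1$ and $\lambda<1$ when $a<-1$. In the brace, drop $\lambda b/2$, replace $\lambda$ by $B([a])$, and replace both values of $\omega_b$ by $B(-[a])+\phi(a)$. By \eqref{eq:close}, this changes the brace by $O(c_0+2^{-n})$. By \eqref{eq:B}, the result is $I(a)$, which is at most $-1/160$ by \eqref{eq:phi} and \eqref{eq:I}. A small enough $c_0$ gives the claim.
\end{proof}

\subsection{An exponential moment lemma}

Consider a Markov chain $Y_k=(x_k,v_k)$ in $\R^{2d}$ of the form
\begin{equation}\label{eq:chain}
x_{k+1}=x_k+\tau_kv_k,\qquad w_k=v_k-\chi_kU_k,\qquad v_{k+1}=\theta_kw_k,
\end{equation}
with deterministic $\theta_k>0$. The variable $\tau_k$ is exponential with mean one and independent of the past. Given the past and $\tau_k$, we assume that:
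\begin{itemize}
\item the coin $\chi_k$ and the vector $U_k$ are independent;
\item $\chi_k=1$ with probability $p_k(x_{k+1},v_k)$, where $p_k:\R^{2d}\to[\frac14,1]$ is measurable;
\item the law of $U_k$ depends only on $k$ and $x_{k+1}$.
\end{itemize}
For any measurable functions $o_k:\R^{2d}\to[\frac18,\frac98]$, put $r_k=1-p_k+o_k\in[\frac18,2]$ and
\[
S_k=\int_0^{\tau_k}(p_k-o_k)(x_k+tv_k,v_k)\,dt+\chi_k\log\frac{o_k(x_{k+1},w_k)}{p_k(x_{k+1},v_k)},
\qquad
L_k=\theta_k^d\,\frac{r_k(x_k,v_k)}{r_k(x_{k+1},w_k)}\,e^{S_k}.
\]

\begin{lemma}\label{lem:exp}
Suppose that $Y_1$ has a positive density $\pi_1$. Then every $Y_k$ has a density. Moreover, for every probability density $\pi$ on $\R^{2d}$ and every random index $\rho\in\{1,\dots,N+1\}$,
\[
\E\Big[\frac{\pi(Y_\rho)}{\pi_1(Y_1)}\prod_{k<\rho}L_k\Big]\le N+1 .
\]
\end{lemma}

\begin{proof}
We show that one step, weighted by $L_k$, preserves Lebesgue measure. Drop the index $k$, and let $\Psi\ge0$ be measurable. For fixed $v$, the substitution $y=x+\tau v$ gives
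\begin{multline*}
\int r(x,v)\,\E\Big[e^{\int_0^\tau(1-r(x+tv,v))dt}\,\Psi(x+\tau v)\Big]dx\\
=\int\Psi(y)\int_0^\infty r(y-sv,v)\,e^{-\int_0^sr(y-tv,v)dt}\,ds\,dy=\int\Psi(y)\,dy .
\end{multline*}
The inner integral equals one because $r\ge1/8$. For fixed $y$, the law of $U$ does not depend on $v$. Translation invariance therefore gives
\begin{align*}
\int\E\Big[\Big(\frac{o(y,w)}{p(y,v)}\Big)^{\chi}\Psi(w)\Big]dv
&=\int(1-p(y,v))\Psi(v)\,dv+\E\int o(y,v-U)\Psi(v-U)\,dv\\
&=\int r(y,w)\Psi(w)\,dw .
\end{align*}
Finally, $\theta^d$ is the Jacobian of $w\mapsto\theta w$. Since $1-r=p-o$, these three facts combine to give
\[
\int\E\big[L_k\Phi(Y_{k+1})\mid Y_k=(x,v)\big]\,dx\,dv=\int\Phi
\]
for every measurable $\Phi\ge0$. By induction and the Markov property,
\[
\E\Big[\frac{\Phi(Y_j)}{\pi_1(Y_1)}\prod_{k<j}L_k\Big]=\int\Phi\qquad(j\ge1).
\]
The weights are positive, so taking $\Phi$ to be the indicator of a null set shows that $Y_j$ has a density. Taking $\Phi=\pi$ and summing over $j\le N+1$ proves the inequality.
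\end{proof}

We will also use the following identity. If $\tau$ is exponential with mean one and $\psi$ is bounded and measurable, then
\begin{equation}\label{eq:tau}
\E\int_0^\tau\psi(t)\,dt=\int_0^\infty e^{-t}\psi(t)\,dt=\E\,\psi(\tau).
\end{equation}

\section{Application in stochastic subgradient methods with Nesterov acceleration}\label{sec:convex}

In this section we consider $\min_{x\in\R^d}f(x)$ under the following assumption. Convexity is first used in Section~\ref{sec:rate}.

\begin{assumption}\label{asm}
(a) The function $f$ is $G$-Lipschitz on $\R^d$, with $G>0$.\\
(b) The oracle $g$ is jointly measurable. Its mean $\bar g(x)=\E\,g(x,\xi)$ satisfies $\|\bar g(x)\|\le G$ for all $x$, and equals $\nabla f(x)$ for almost all $x$.\\
(c) There are $\sigma\ge0$ and $m\in[1,d]$ such that, for all $x$ and all unit vectors $e$,
\[
\E\|g(x,\xi)-\bar g(x)\|^2\le\sigma^2,\qquad \E\ip{g(x,\xi)-\bar g(x)}{e}^2\le\sigma^2/m .
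\]
\end{assumption}

For convex $f$, part (b) holds for every measurable unbiased subgradient oracle. With $m=1$, the second bound in (c) follows from the first; the abstract and the introduction state this case. A larger $m$ means that the noise is spread over many directions, and it improves the lower-order term.

For a horizon $N\ge1$, set
\[
n=\lceil4\log(N+1)\rceil,\qquad D=dn^2,\qquad
\varepsilon_N=\frac{\sigma}{\sqrt N}+\frac{n^2\sqrt d\,G+n^3d^{3/2}\sigma/m}{N}.
\]
The algorithm uses two absolute constants $K$ and $\mu$, fixed in \eqref{eq:const} below, and the scales
\begin{equation}\label{eq:scales}
\Gamma=\mu N\varepsilon_N,\qquad M=\frac{\Gamma}{\sqrt D}=\mu\Big(\sigma\sqrt{N/D}+nG+\frac{D\sigma}m\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{The stochastic subgradient method with randomized momentum}\label{algo}
\begin{algorithmic}[1]
\Require Initial point $x_0$, horizon $N$, step sizes $\{\alpha_k\}$, momentum parameters $\{\theta_k\}$.
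\State Set $\eta=\alpha_1\Gamma/\sqrt d$. Draw $x_1\sim\mathcal N(x_0,\eta^2I)$ and $v_1\sim\mathcal N(0,\eta^2I)$ independently.
\For{$k=1,\dots,N$}
\State If $\|v_k\|>K\alpha_k\Gamma$, set $\rho=k$ and return $x_\rho$.
\State Draw $\tau_k$, exponential with mean one, and set $x_{k+1}=x_k+\tau_kv_k$.
\State Make two independent calls $g_k'=g(x_{k+1},\xi_k')$ and $g_k=g(x_{k+1},\xi_k)$.
\State Draw $\chi_k\in\{0,1\}$, equal to $1$ with probability
\[
\frac12\,\Lambda\Big(\Big[\frac{\ip{g_k'}{v_k}}{2\alpha_kM^2}\Big],\ \frac{\min\{\|g_k'\|,2G\}^2}{M^2}\Big).
\]
\State Set $w_k=v_k-2\alpha_k\chi_kg_k$ and $v_{k+1}=\theta_kw_k$.
\EndFor
\State Set $\rho=N+1$ and return $x_\rho$.
\end{algorithmic}
\end{algorithm}

We call a run \emph{complete} if $\rho=N+1$. In the analysis, we let the recursion continue to index $N+1$ in every case. We write $\E_k$ for the expectation given everything drawn before $\tau_k$. That information determines the event $\{k<\rho\}$.

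\subsection{Lemmas for the randomized momentum method}

We first pass to scaled variables. For $x,z\in\R^d$, write
\[
u=\frac{\bar g(x)}M,\qquad \zeta=\frac{g(x,\xi)-\bar g(x)}M,\qquad a=\ip uz,\qquad b=\|u\|^2 .
\]
With $\hat a=[a+\ip\zeta z]$ and $\hat b=\min\{\|u+\zeta\|,2G/M\}^2$, define
\[
\lambda(x,z)=\E\,\Lambda(\hat a,\hat b),\qquad \omega(x,z)=\omega_b(a),
\]
and
\[
\mathcal A(x,z)=a+\omega(x,z)-\lambda(x,z)+\lambda(x,z)\,\E\Big[\frac{\|z-u-\zeta\|^2-\|z\|^2}2+\log\frac{\lambda(x,z)}{\omega(x,z-u-\zeta)}\Big].
\]

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_*\ge3$ with the following property. Let Assumption~\ref{asm} hold, and let $K\ge1$ and $\mu\ge C_*K$. Then the probabilities in Algorithm~\ref{algo} lie in $[\frac14,1]$, and
\[
\mathcal A(x,z)\le CD/N\qquad\text{whenever }\|z\|\le K\sqrt D .
\]
The constant $C$ does not depend on $K$ or $\mu$.
\end{lemma}

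\begin{proof}
Both $b$ and $\hat b$ are at most $4/(\mu n)^2$, which is at most $c_0/n^2$ for large $C_*$. The first claim then follows from Proposition~\ref{prop:ineq}(i).

Put $\nu=\sigma/M$ and $q=\E\|\zeta\|^2+\E\ip\zeta z^2$. By Assumption~\ref{asm}(c) and $m\le D$, we have $q\le2K^2D\nu^2/m$. From \eqref{eq:scales},
\[
M\ge\mu\sigma\sqrt{N/D},\qquad M\ge\mu\sigma D/m,\qquad\text{and hence}\qquad M^2\ge\mu^2\sigma^2\sqrt{ND}/m .
\]
These three bounds and the definition of $n$ give
\begin{equation}\label{eq:small}
\nu^2\le D/N,\qquad q\le2/C_*^2,\qquad q^2\le D/N,\qquad e^{-n/4}\le1/N .
\end{equation}

Write $\lambda=\lambda(x,z)\in[\frac12,2]$. Since $\E\zeta=0$,
\begin{equation}\label{eq:split}
\mathcal A(x,z)=\mathcal E(a,b,\lambda)+\frac\lambda2\E\|\zeta\|^2+\lambda\,\E\log\frac{\omega_b(a-b)}{\omega_b(a-b-\ip u\zeta)} .
\end{equation}
The middle term is at most $\nu^2$. We also have $|\hat a-[a]|\le|\ip\zeta z|$ and $|\hat b-b|\le(3G/M)\|\zeta\|\le\|\zeta\|$. Thus $|\lambda-\Lambda([a],b)|\le C\sqrt q$. For large $C_*$ this is at most $c_0$, so Proposition~\ref{prop:ineq}(ii) applies.

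Suppose that $|a|>1/2$. Since $\log\omega_b$ is $Cn$-Lipschitz, the last term of \eqref{eq:split} is at most
\[
Cn\sqrt b\,\nu\le C\nu\le\tfrac1{200}+O(\nu^2).
\]
Hence $\mathcal A(x,z)\le C(\nu^2+e^{-n/4})$.

Suppose that $|a|\le1/2$. The clipping in $\hat a$ is active only if $|\ip\zeta z|>1/2$. The clipping in $\hat b$ is active only if $\|\zeta\|\ge G/M\ge\|u\|$. Therefore
\[
|\hat a-a-\ip\zeta z|\le2\ip\zeta z^2,\qquad |\hat b-b-2\ip u\zeta|\le5\|\zeta\|^2 .
\]
Expand $\Lambda(\hat a,\hat b)$ around $(a,b)$ using Proposition~\ref{prop:diff}. The terms linear in $\zeta$ have mean zero, so $|\lambda-\Lambda(a,b)|\le Cq$. Consequently $\mathcal E(a,b,\lambda)\le C(q^2+e^{-n/4})$.

Next, $|a-b|\le3/4$. By Proposition~\ref{prop:ineq}(i), the first-order Taylor remainder of $\log\omega_b$ at $a-b$ is at most $Cn^2t^2$ in absolute value for every increment $t$. Indeed, the second derivative bound covers $|t|<1/4$, and the Lipschitz bound covers $|t|\ge1/4$. The last term of \eqref{eq:split} is thus at most $Cn^2b\nu^2\le C\nu^2$.

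In both cases $\mathcal A(x,z)\le C(\nu^2+q^2+e^{-n/4})$, and \eqref{eq:small} finishes the proof.
\end{proof}

The energy added by step $k$, before the velocity is multiplied by $\theta_k$, is
\[
Q_k=f(x_{k+1})-f(x_k)+\frac{\|w_k\|^2-\|v_k\|^2}{2\alpha_k}.
\]
With a fair coin, \eqref{eq:tau} would give $\E\,Q_k/\alpha_k=\E\|g_k\|^2$, which can equal $G^2+\sigma^2$ at every step. The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:energy}
Under the hypotheses of Lemma~\ref{lem:noise}, suppose that the deterministic schedules satisfy
\begin{equation}\label{eq:sched}
\alpha_1\ge\dots\ge\alpha_{N+1}\ge\frac{\alpha_1}{N+1}>0,\qquad \theta_k\in(0,1],\qquad \prod_{k\le N}\theta_k\ge(N+1)^{-5}.
\end{equation}
Then each $(x_k,v_k)$ has a density and finite second moments, and
\[
\E\sum_{k<\rho}\frac{Q_k}{\alpha_k}\le C_0\Gamma^2 ,
\]
where $C_0>0$ is an absolute constant that does not depend on $K$ or $\mu$.
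\end{lemma}

\begin{proof}
Let $h_k=2\alpha_kM$. The algorithm has the form \eqref{eq:chain}, with $U_k=2\alpha_kg_k$ and $p_k(x,v)=\frac12\lambda(x,v/h_k)$. We choose $o_k(x,v)=\frac12\omega(x,v/h_k)$. The densities exist by Lemma~\ref{lem:exp}. Since $G,\sigma\le\Gamma$, the triangle inequality in $L^2$ gives, for $k\le N+1$,
\begin{equation}\label{eq:crude}
(\E\|v_k\|^2)^{1/2}\le5N\alpha_1\Gamma,\qquad(\E\|x_k-x_0\|^2)^{1/2}\le9N^2\alpha_1\Gamma .
\end{equation}
In particular, all the variables below are integrable.

\emph{Comparison of $Q_k$ with $S_k$.} Since $(x_k,v_k)$ has a density, Assumption~\ref{asm} and Fubini's theorem give
\[
f(x_{k+1})-f(x_k)=\int_0^{\tau_k}\ip{\bar g(x_k+tv_k)}{v_k}\,dt\qquad\text{almost surely.}
\]
Put $z_k=v_k/h_k$, so that $w_k/h_k=z_k-\chi_kg_k/M$. Then
\[
\frac{Q_k}{4\alpha_kM^2}=\frac12\int_0^{\tau_k}\frac{\ip{\bar g(x_k+tv_k)}{z_k}}{M}\,dt+\chi_k\,\frac{\|z_k-g_k/M\|^2-\|z_k\|^2}2 .
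\]
Apply \eqref{eq:tau} to this integral and to the integral in $S_k$. Using the conditional independence of $\chi_k$ and $g_k$, we obtain
\[
\E_k\Big[\frac{Q_k}{4\alpha_kM^2}-S_k\Big]=\frac12\,\E_k\,\mathcal A(x_{k+1},z_k).
\]
On $\{k<\rho\}$ we have $\|z_k\|\le K\sqrt D$. Summing over $k$ and applying Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:QS}
\E\sum_{k<\rho}\frac{Q_k}{4\alpha_kM^2}\le\E\sum_{k<\rho}S_k+CD .
\end{equation}

\emph{Comparison of $S_k$ with $\log L_k$.} We have $r_k(x,v)=r(x,v/h_k)$, where $r=1-\lambda/2+\omega/2$. By Propositions~\ref{prop:diff} and~\ref{prop:ineq}(i), and by $|[ta]-[a]|\le|\log t|$,
\[
|\log r(x,tz)-\log r(x,z)|\le Cn|\log t| .
\]
So $\log r_k(x_{k+1},w_k)$ and $\log r_{k+1}(x_{k+1},v_{k+1})$ differ by at most $Cn|\log(\theta_k\alpha_k/\alpha_{k+1})|$. By \eqref{eq:sched}, these differences sum to at most $Cn^2$. The terms $\log r_k(x_k,v_k)$ then telescope, and they are bounded. Also $d\sum_k\log(1/\theta_k)\le Cdn$. Hence
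\begin{equation}\label{eq:SL}
\sum_{k<\rho}S_k\le\sum_{k<\rho}\log L_k+CD .
\end{equation}

\emph{The bound on $\log L_k$.} Let $\pi$ be the Gaussian density with mean $(x_0,0)$ and covariance $(N+1)^5\eta^2I$. Summing \eqref{eq:crude} over the possible values of $\rho$ gives $\E\|Y_\rho-(x_0,0)\|^2\le C(N+1)^5d\eta^2$. By Lemma~\ref{lem:exp} and Jensen's inequality,
\begin{align*}
\E\sum_{k<\rho}\log L_k&\le\log(N+1)+\E\log\frac{\pi_1(Y_1)}{\pi(Y_\rho)}\\
&\le(5d+1)\log(N+1)+\frac{\E\|Y_\rho-(x_0,0)\|^2}{2(N+1)^5\eta^2}\le CD .
\end{align*}
Combine this with \eqref{eq:QS}, \eqref{eq:SL} and $M^2D=\Gamma^2$.
\end{proof}

From now on we fix the absolute constants
\begin{equation}\label{eq:const}
K=\sqrt{400+32C_0},\qquad\mu=C_*K .
\end{equation}

\subsection{Convergence rate}\label{sec:rate}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{asm} hold. Let $f$ be convex, with a minimizer $x^*$ such that $\|x_0-x^*\|\le R$, where $R>0$. Run Algorithm~\ref{algo} with
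\[
\theta_k=\frac{k}{k+5},\qquad\alpha_k=\frac{R}{\Gamma k}.
\]
Then the run makes at most $2N$ oracle calls and is complete with probability at least $3/4$. Moreover,
\[
\E\big[f(x_{N+1})-f(x^*)\,\big|\,\rho=N+1\big]\le CR\varepsilon_N
=C\,\frac{\sigma R}{\sqrt N}+C\,\frac{(n^2\sqrt d\,G+n^3d^{3/2}\sigma/m)R}{N}.
\]
In particular, the output has error at most $9CR\varepsilon_N$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:sched} holds, because $\prod_{k\le N}\theta_k=\binom{N+5}5^{-1}$. Assume without loss of generality that $x^*=0$ and $f(x^*)=0$. Put $\gamma=R/\Gamma$ and $s_k=k/4$, and define
\[
V_k=\frac12\|x_k+(s_k+1)v_k\|^2+\frac{s_k^2+1}2\|v_k\|^2+\frac{\gamma k}8f(x_k)\ge0 .
\]
We have $(s_{k+1}+1)\theta_k=s_k$, and hence $(s_{k+1}^2+1)\theta_k^2\le s_k^2$. Also $2\alpha_ks_k^2=\gamma k/8$. Therefore
\begin{align*}
V_{k+1}&\le\frac12\|x_{k+1}+s_kw_k\|^2+\frac{s_k^2}2\|w_k\|^2+\frac{\gamma(k+1)}8f(x_{k+1})\\
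&=\frac12\|x_{k+1}+s_kv_k\|^2+\frac{s_k^2}2\|v_k\|^2+\frac{\gamma k}8\big(f(x_k)+Q_k\big)
+\Big\{s_k\ip{x_{k+1}}{w_k-v_k}+\frac\gamma8f(x_{k+1})\Big\}.
\end{align*}
Since $\tau_k$ has mean one and variance one,
\[
\E_k\|x_{k+1}+s_kv_k\|^2=\|x_k+(s_k+1)v_k\|^2+\|v_k\|^2 .
\]
Given the past and $\tau_k$, the mean of $w_k-v_k$ is $-\alpha_k\lambda\,\bar g(x_{k+1})$ for some $\lambda\ge1/2$. Since $x_{k+1}$ has a density, convexity gives $\ip{\bar g(x_{k+1})}{x_{k+1}}\ge f(x_{k+1})\ge0$ almost surely. As $s_k\alpha_k=\gamma/4$, the brace has nonpositive conditional mean. Thus
\[
\E_kV_{k+1}\le V_k+\frac{\gamma^2}8\,\E_k\frac{Q_k}{\alpha_k}.
\]

At the start, $\E\|x_1-x_0\|^2=\E\|v_1\|^2=R^2$ and $\gamma G\le R$. Hence
\[
\E V_1\le\Big(\frac12\Big(2+\frac{25}{16}\Big)+\frac{17}{32}+\frac14\Big)R^2\le3R^2 .
\]
Summing over $k<\rho$ and applying Lemma~\ref{lem:energy} gives
\[
\E V_\rho\le C_1R^2,\qquad C_1=3+C_0/8 .
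\]

If $\rho\le N$, then $\rho\|v_\rho\|>KR$, and so $V_\rho>K^2R^2/32$. By Markov's inequality and \eqref{eq:const}, this has probability at most $32C_1/K^2\le1/4$. If $\rho=N+1$, then $f(x_{N+1})\le8V_\rho/(\gamma N)$. Hence
\[
\E[f(x_{N+1})\mid\rho=N+1]\le\frac43\cdot\frac{8C_1R\Gamma}{N}=\frac{32}3C_1\mu\,R\varepsilon_N .
\]
The last claim follows from Markov's inequality, since $\frac34\cdot\frac89=\frac23$.
\end{proof}

\begin{remark}\label{rem:repeat}
Completion is observable. Repeating the run until it is complete costs at most $8N/3$ calls in expectation. It returns a point $\hat x_N$ with $\E[f(\hat x_N)-f(x^*)]\le CR\varepsilon_N$. Along $N=2^j$ these bounds are summable, so $f(\hat x_{2^j})\to f(x^*)$ almost surely.
\end{remark}

\begin{remark}
Under a variance bound alone ($m=1$), the leading term is optimal in every dimension, by the classical two-point argument. Let $\sigma>0$ and $N\ge\sigma^2/G^2$. Take
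\[
f_\pm(x)=\frac{\sigma}{4\sqrt N}\,|x^{(1)}\mp R|,
\]
and add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the subgradient. The laws of $N$ adaptive observations under the two signs have Kullback--Leibler divergence at most $1/8$. Their total variation distance is therefore at most $1/4$. No point has error below $\sigma R/(4\sqrt N)$ for both functions. So, for one of the signs, any method has at least this error with probability at least $3/8$.
\end{remark}

\section{Application in nonconvex nonsmooth optimization}\label{sec:nonconvex}

We now drop convexity. Let $\partial f$ denote the Clarke subdifferential, and let
\[
\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).
\]
This set is compact and convex. It contains $\nabla f(y)$ at every point of differentiability $y$ with $\|y-x\|\le\delta$. The point $x$ is \emph{$(\delta,\epsilon)$-stationary} if $\partial_\delta f(x)$ has an element of norm at most $\epsilon$.

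Given $N\ge1$ and $\delta>0$, we use Algorithm~\ref{algo} with
\begin{equation}\label{eq:ncpar}
\epsilon=\frac{16K\Gamma}N=16K\mu\,\varepsilon_N,\qquad\theta_k\equiv1,\qquad\alpha_k\equiv\alpha=\frac{\delta}{\epsilon N^2},
\end{equation}
and restart each run from the output of the previous one. In this section, exceeding the speed limit signals progress.

\subsection{A descent lemma for one run}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{asm} hold. A run of Algorithm~\ref{algo} from $x_0$ with the parameters \eqref{eq:ncpar} satisfies
\[
\E f(x_\rho)\le f(x_0)+\frac{\delta\epsilon}{2^{13}}-\frac{\delta\epsilon}{2^{10}}\,\mathbf 1\{x_0\text{ is not }(\delta,\epsilon)\text{-stationary}\}.
\]
\end{lemma}

\begin{proof}
The speed limit is $\bar v=K\alpha\Gamma=\delta/(16N)$, and $\bar v^2/\alpha=K^2\alpha\Gamma^2=\delta\epsilon/2^8$. Since $w_k=v_{k+1}$, the sum of the $Q_k$ telescopes. We have $\E f(x_1)\le f(x_0)+G\alpha\Gamma$, $\E\|v_1\|^2=\alpha^2\Gamma^2$ and $G\le\Gamma$. Lemma~\ref{lem:energy} and \eqref{eq:const} then give
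\[
\E f(x_\rho)+\frac{\E\|v_\rho\|^2}{2\alpha}\le f(x_0)+(C_0+2)\alpha\Gamma^2\le f(x_0)+\frac{\delta\epsilon}{2^{13}} .
\]
It remains to show that $\Pp(\|v_\rho\|>\bar v)\ge1/2$ when $x_0$ is not $(\delta,\epsilon)$-stationary.

Let $e$ be the unit vector in the direction of the least-norm element of $\partial_\delta f(x_0)$. Then $\ip{\bar g(x)}e>\epsilon$ for almost every $x$ with $\|x-x_0\|\le\delta$. In particular $G>\epsilon$, which forces $N>16K\ge320$. Consider the four events
\[
\|x_1-x_0\|\le\frac\delta2,\qquad\sum_{k\le N}\tau_k\le8N,\qquad\sum_{k\le N}\chi_k\ge\frac N8,\qquad
\Big|\sum_{k\le N}\chi_k\ip{g_k-\bar g(x_{k+1})}e\Big|\le3\sigma\sqrt N .
\]
Each fails with probability at most $1/8$. For the first two, this is Markov's inequality. For the third, the coins have conditional means at least $1/4$, so Chebyshev's inequality for the centered sum gives the bound $16/N$. For the fourth, the sum is a martingale of variance at most $N\sigma^2$.

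Suppose that all four events occur and that $\|v_\rho\|\le\bar v$. Then $\rho=N+1$, and $\|v_k\|\le\bar v$ for all $k\le N+1$. So every $x_k$ lies within distance $\delta/2+8N\bar v=\delta$ of $x_0$. Each $x_k$ has a density, and $3\sigma\sqrt N\le\Gamma$. Hence, almost surely on this event,
\[
\ip{v_1-v_{N+1}}e=2\alpha\sum_{k\le N}\chi_k\ip{g_k}e\ge2\alpha\Big(\frac{\epsilon N}8-\Gamma\Big)=(4K-2)\alpha\Gamma>2\bar v .
\]
This contradicts $\|v_1\|,\|v_{N+1}\|\le\bar v$. Thus $\|v_\rho\|>\bar v$ with probability at least $1/2$, and $\E\|v_\rho\|^2/(2\alpha)\ge\delta\epsilon/2^{10}$.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{asm} hold, and let $f(y_0)-\inf f\le\Delta$ with $\Delta>0$. Use the parameters \eqref{eq:ncpar}, and let $J=\lceil2^{13}\Delta/(\delta\epsilon)\rceil$. For $0\le j<J$, let $y_{j+1}$ be the output of Algorithm~\ref{algo} started from $y_j$. Then a point chosen uniformly from $y_0,\dots,y_{J-1}$ is $(\delta,\epsilon)$-stationary with probability at least $3/4$, and at most $2NJ$ oracle calls are made.

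Consequently, for any target accuracy $\epsilon_0\in(0,G]$ with $\delta\epsilon_0\le\Delta$, a $(\delta,\epsilon_0)$-stationary point is found with probability at least $3/4$ using
\[
O\Big(\frac{\Delta\sigma^2}{\delta\epsilon_0^3}\Big)+\tilde O\Big(\frac{\Delta(\sqrt d\,G+d^{3/2}\sigma/m)}{\delta\epsilon_0^2}\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:descent} conditionally on each $y_j$, and sum over $j$. Since $\E f(y_J)\ge f(y_0)-\Delta$,
\[
\frac1J\sum_{j<J}\Pp\big(y_j\text{ is not }(\delta,\epsilon)\text{-stationary}\big)\le\frac{2^{10}\Delta}{\delta\epsilon J}+\frac18\le\frac14 .
\]
For the second claim, take the least $N$ with $16K\mu\,\varepsilon_N\le\epsilon_0$. Then
\[
N=O(\sigma^2/\epsilon_0^2)+\tilde O\big((\sqrt d\,G+d^{3/2}\sigma/m)/\epsilon_0\big).
\]
Since $\epsilon_0\le G$, we have $N\ge2$. The inequality $\varepsilon_N\ge\varepsilon_{N-1}/2$ then gives $\epsilon\ge\epsilon_0/2$. Thus $J=O(\Delta/(\delta\epsilon_0))$.
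\end{proof}

\section{Application in composite optimization}\label{sec:comp}

Finally, consider the problem
\begin{equation}\label{eq:comp}
\min_{x\in X}\ f(x)+h(x),
\end{equation}
where $X$ is a closed convex set with projection $\Pi_X$, and $h$ is a deterministic regularizer. The usual way to keep the Lipschitz constant of $h$ out of the leading term is to use its proximal map. With randomized momentum, subgradients of $h$ are enough.

\begin{corollary}\label{cor:comp}
Let $f$ be convex and satisfy Assumption~\ref{asm}. Let $h$ be convex and $H$-Lipschitz on $\R^d$, with a measurable exact subgradient oracle. Suppose that \eqref{eq:comp} has a solution $x^*$ within distance $R$ of $x_0$. Apply the procedure of Remark~\ref{rem:repeat} to
\[
\tilde f=f+h+(G+H)\operatorname{dist}(\cdot,X).
\]
Then its output satisfies
\[
\E\big[(f+h)(\Pi_X\hat x_N)\big]-(f+h)(x^*)\le C\,\frac{\sigma R}{\sqrt N}+C\,\frac{\big(n^2\sqrt d\,(G+H)+n^3d^{3/2}\sigma/m\big)R}N .
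\]
\end{corollary}

\begin{proof}
The function $\tilde f$ is convex and $2(G+H)$-Lipschitz. A subgradient of the distance term is obtained from $\Pi_X$. Adding exact subgradients to $g$ leaves its noise unchanged, so Assumption~\ref{asm} holds for $\tilde f$ with the same $\sigma$ and $m$. Moreover, $\tilde f(x)\ge(f+h)(\Pi_Xx)$ for all $x$, with equality on $X$. Hence $x^*$ minimizes $\tilde f$ on $\R^d$, and Theorem~\ref{thm:convex} applies.
\end{proof}

\section{Conclusion}

We have shown that randomized momentum improves the guarantees of stochastic approximation for Lipschitz objectives in fixed dimension, with no smoothness and with only a variance bound on the noise. There are two main points.

\begin{enumerate}
\item \textbf{An energy lemma for skipped steps.} With exponential extrapolation lengths and a suitably biased coin, the contribution of the Lipschitz constant to the expected energy grows only polylogarithmically with the number of steps. Only the contribution of the noise grows linearly.

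\item \textbf{Leading terms that depend on the noise alone.} For convex problems, including constrained composite ones, the leading error term is $O(\sigma R/\sqrt N)$, which is optimal. For nonconvex problems, the leading term of the complexity is $O(\Delta\sigma^2\delta^{-1}\epsilon^{-3})$.
\end{enumerate}

The results are theoretical, and we have not optimized the constants or the logarithmic factors. We do not know whether the term $d^{3/2}\sigma$ is necessary, or whether the additive term in the convex complexity can be reduced to $\tilde O(d)$ as asked in \cite{MOSZ}.

\end{document}
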